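\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\bL}{\underline{L}}
\newcommand{\hh}{\underline{h}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{The Geometry of Mixability Beyond the Log Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cabrera~Pacheco and Williamson proved that a sufficiently smooth proper loss $\ell$ is $\eta$-mixable exactly when the superprediction set of $\eta\ell$ slides freely inside that of the log loss. We extend this theorem in both of its arguments. For strictly proper $\ell$, it holds with any continuous proper base loss $\lambda$ in place of the log loss, and without differentiability. For arbitrary $\ell$ and regular $\lambda$, it holds up to a scaling factor $\theta_\lambda$, whose optimal value we determine: it is the least ratio of the convex envelope of the second fundamental form of $\lambda$ to the form itself. The factor is $1$ for the log loss and for an infinite-dimensional family containing it. With three or more outcomes it is $1/2$ for the one-versus-all log loss and $0$ for the Brier and spherical losses.
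\end{abstract}

\maketitle

\section{Introduction}

Prediction with expert advice~\cite{Vov98} is a repeated game. In every round $N$ experts announce predictions, the learner combines them into a prediction of its own, and one of $n$ outcomes occurs. Everyone is then charged according to a loss function $\ell$. The learner tries to keep small its \emph{regret}, the amount by which its total loss exceeds that of the best expert.

\subsection{Mixability as a comparison between two losses}

If $\ell$ is $\eta$-mixable, Vovk's aggregating algorithm has regret at most $\eta^{-1}\ln N$. Cabrera~Pacheco and Williamson \cite[Theorems 1.1 and 4.23]{CPW23} described this property in terms of superprediction sets: a proper loss with a $C^2$, positively curved loss surface is $\eta$-mixable if and only if $\spr(\eta\ell)$ slides freely inside $\spr(\ell_{\log})$. For two outcomes they also proposed a notion of mixability with respect to another \emph{base loss} $\lambda$, defined by a quotient of curvatures.

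Their theorem restricts both of the losses that it compares, and we ask how far the two restrictions can be lifted together. We call $\ell$ \emph{$\eta$-mixable with respect to $\lambda$} if every rule for pooling experts that can be carried out under $\lambda$ can also be carried out under $\eta\ell$ (Definition~\ref{def-mix}). For $\lambda=\ell_{\log}$ this is the usual $\eta$-mixability.

\begin{thm}[Informal statement]\label{thm-informal}
Let $\lambda$ be a continuous proper loss and let $\eta>0$.
\begin{enumerate}
\item A strictly proper loss $\ell$ is $\eta$-mixable with respect to $\lambda$ if and only if $\spr(\eta\ell)$ slides freely inside $\spr(\lambda)$.
\item Let $\lambda$ be regular, with second fundamental form $h(u,v)$ at the normal $u$ in the direction $v$. Let $\hh$ be the convex envelope of $h$ in the variable $u$, and let
\[
\theta_\lambda=\inf_{u,v}\frac{\hh(u,v)}{h(u,v)}.
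\]
For an arbitrary loss $\ell$, sliding freely still implies mixability. Conversely, $\eta$-mixability with respect to $\lambda$ implies that $\spr(\theta\eta\ell)$ slides freely inside $\spr(\lambda)$ for $0<\theta\le\theta_\lambda$. This implication is false for every $\theta>\theta_\lambda$.
\item The log loss has $\theta_\lambda=1$. For $n\ge3$, every value in $[0,1]$ occurs.
\end{enumerate}
\end{thm}

\subsection{Results and organization}

Section~\ref{sec-proper} treats strictly proper losses and proves part (1) (Theorem~\ref{thm-strict}). Section~\ref{sec-general} treats arbitrary losses and proves part (2) (Theorem~\ref{thm-main}), which is our main result. The characterization of mixability in~\cite{CPW23} is a special case of either one. In Section~\ref{sec-bases} we determine the following.
\begin{enumerate}
\item For $n\geq3$, the bases with superprediction sets $\{\sum_i a_i\phi(x_i)\le1\}$ have $\theta_\lambda=1$ for all weights $a$ if and only if $\phi''$ is log-convex (Theorem~\ref{thm-phi}).
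\item For $n\ge3$, every strictly proper loss that is finite and continuous on the closed simplex has $\theta_\lambda=0$ (Theorem~\ref{thm-bounded}).
\item For $n\geq 3$, a mixable base with a separable Bayes risk has $\theta_\lambda>0$ if and only if it is fundamental in the geometric sense of~\cite{CPW23} (Theorem~\ref{thm-fund}).
\item For $n\geq 3$, the weighted log losses are the only bases, regular on every face of the simplex, that have an analog of the exponential projection (Theorem~\ref{thm-rigid}).
\end{enumerate}

\subsection{Setup}

Let $n\ge2$, let $[n]=\{1,\dots,n\}$, let $\Delta^n\subset\R^n$ be the probability simplex, and let $\one=(1,\dots,1)$. Inequalities between vectors hold coordinatewise; in particular, $u>0$ means that all $u_i>0$.

A \emph{loss} is a map $\ell\colon\A\to\R^n$ that is bounded below, where $\A$ is any nonempty set. Its \emph{superprediction set} $\spr(\ell)$ is the closure of $\ell(\A)+\R^n_{\ge0}$. For the continuous losses on $\Delta^n$ of~\cite{CPW23}, taking the closure adds nothing. Predictions with an infinite coordinate contribute no point of $\R^n$ and are left out, so $\ell_{\log}(p)=(-\ln p_i)_i$ is defined on $\inte\Delta^n$. As usual, $\ell$ is \emph{$\eta$-mixable} if the image of $\spr(\ell)$ under $E_\eta(x)=(e^{-\eta x_i})_i$ is convex.

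The superprediction sets are exactly the members of
\[
\U=\{S\subset\R^n : S \text{ is nonempty, closed, bounded below, and } S+\R^n_{\ge0}=S\}.
\]
The \emph{Bayes risk} of $S\in\U$ is $\bL_S(u)=\inf_{x\in S}\la u,x\ra$ for $u\ge0$. It is finite, concave and positively homogeneous, and $\bL_S(u+\eps\one)\to\bL_S(u)$ as $\eps\downarrow0$. A vector $u\neq0$ is a \emph{normal} of $S$ at $x\in S$ if $x$ minimizes $\la u,\cdot\ra$ on $S$. Normals are nonnegative. Every $u>0$ is a normal, because $\la u,\cdot\ra$ has compact sublevel sets on $S$. If $S$ is convex, separation gives
\begin{equation}\label{eq-dual}
S=\{x:\la w,x\ra\ge\bL_S(w)\text{ for all }w>0\}.
\end{equation}

A loss with $\inte\Delta^n\subset\A\subset\Delta^n$ is \emph{proper} if $\la p,\ell(p)\ra\le\la p,\ell(q)\ra$ for all $p,q\in\A$. It is \emph{strictly proper} if the inequality is strict for $q\ne p$. In that case its Bayes risk is strictly concave on every segment in $\A$.

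A \emph{base loss} is a proper loss $\lambda$ that is continuous on $\inte\Delta^n$. We extend it by $\lambda(cp)=\lambda(p)$ for $c>0$, and throughout we write
\[
K=\spr(\lambda),\qquad \bL=\bL_K .
\]
The Bayes risk of the log loss is denoted by $\bL_{\log}$. Wherever $\lambda$ is defined, properness gives
\begin{equation}\label{eq-grad}
\la\lambda(w),w-u\ra\le\bL(w)-\bL(u)\le\la\lambda(u),w-u\ra .
\end{equation}
Hence $\bL$ is differentiable on $\R^n_{>0}$, with gradient $\lambda$.

\begin{definition}
A set $S\in\U$ \emph{slides freely inside} $K$ if for every $y\in\partial K$ there is $t\in\R^n$ with $y\in S+t\subset K$.
\end{definition}

\subsection{Motivation}

Adding the same vector to everyone's losses in a round does not change the regret. Vovk's rules
\begin{equation}\label{eq-vovk}
(x^1,\dots,x^N)\longmapsto\Big(-\eta^{-1}\ln\sum_j \pi_je^{-\eta x^j_i}\Big)_{i\in[n]},\qquad \pi\in\Delta^N,
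\end{equation}
respect this symmetry, and $\eta$-mixability says that they send superpredictions to superpredictions. We use all rules with the same symmetry.

\begin{definition}\label{def-mix}
A \emph{pooling rule} is a map $G\colon(\R^n)^N\to\R^n$ such that
\[
G(x^1+t,\dots,x^N+t)=G(x^1,\dots,x^N)+t\quad\text{for all }t\in\R^n.
\]
It is \emph{feasible} for $S$ if $G(S^N)\subset S$. A set $S\in\U$ is \emph{$\lambda$-mixable} if every pooling rule that is feasible for $K$ is feasible for $S$. It is \emph{pairwise $\lambda$-mixable} if this holds for the rules with $N=2$. A loss $\ell$ is \emph{$\eta$-mixable with respect to $\lambda$} if $\spr(\eta\ell)$ is $\lambda$-mixable.
\end{definition}

Lemma~\ref{lem-regret} shows that such a loss inherits the regret bounds of the base. The distinction between parts (1) and (2) of Theorem~\ref{thm-informal} comes from corners of $\spr(\ell)$, which appear whenever different distributions share an optimal prediction. The square loss with outcomes $0,\frac12,1$ and a scalar prediction is a familiar example. At a corner of an intersection of translates of $K$, the normals of the translates are mixed, and so are their curvatures. This is the origin of the convex envelope.

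\subsection{Relation to previous works}

For twice differentiable Bayes risks, mixability was expressed as a comparison with the log loss by van Erven, Reid and Williamson~\cite{vERW12} and by Mhammedi and Williamson~\cite{MW18}. Vovk~\cite{Vov15} used translates of the log loss curve in the binary case. For the log loss, condition (iii) of Lemma~\ref{lem-slide} below is the supermartingale property of Chernov, Kalnishkan, Zhdanov and Vovk~\cite{CKZV10}, also known as stochastic mixability~\cite{vEGRW12}. Those works relate it to mixability under mild assumptions, so Corollary~\ref{cor-log} on its own is close to what is known. The generalized mixability of~\cite{RFWM15,MW18} changes the entropy on the set of experts, and is a different notion from ours.

In convex geometry, $K$ is called \emph{generating} if all nonempty intersections of its translates are summands of $K$. This corresponds to $\theta_\lambda=1$. The hulls and the support principle that we use come from that theory; see Balashov and Polovinkin~\cite{BP00}, as well as \cite{HK17} and \cite[Section 3.2]{Sch14}. Ivanov~\cite{Iva07} gave a criterion for a smooth strictly convex set to be generating. In optimal transport, convexity of a second-order term along orthogonal lines is the weak form of the condition of Ma, Trudinger and Wang~\cite{MTW05}. Loeper~\cite{Loe09} proved its equivalence with a support principle, which Loeper and Trudinger~\cite{LT20} obtained for $C^2$ costs. The log-sum-exp cost is a known borderline case~\cite{KZ20}.

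Thus the criterion for $\theta_\lambda=1$, when all normals of $K$ are strictly positive, is a counterpart of known results. What Theorem~\ref{thm-main} adds is the exact constant when the criterion fails, together with the contribution of the faces of the simplex, where $K$ need not be strictly convex. We are not aware of an earlier formula for this constant, or of the classifications in Section~\ref{sec-bases}.

\section{Properness and Mixability with Respect to a Base Loss}\label{sec-proper}

\subsection{Sliding freely}

We first adapt some standard facts about convex bodies to the sets in $\U$, which are unbounded and need not be convex.

\begin{lemma}\label{lem-fill}
Let $S\subset C$ belong to $\U$, with $C$ convex. If $S$ contains every point at which $C$ has a strictly positive normal, then $S=C$.
\end{lemma}

\begin{proof}
Let $z\in C$ and $m>0$. The function $\sum_ie^{m(y_i-z_i)}$ attains its minimum on $C$ at some $y$. Its gradient there is a strictly positive normal, so $y\in S$. The minimum is at most $n$, so $y\le z+m^{-1}(\ln n)\one$, and the latter point belongs to $S$. Let $m\to\infty$.
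\end{proof}

For $u>0$, any minimizer of $\la u,\cdot\ra$ on the closed convex hull of $K$ is a supergradient of $\bL$ at $u$, and so equals $\lambda(u)$. By Lemma~\ref{lem-fill}, $K$ is convex. Moreover, $\lambda(u)$ is its only point with normal $u$.

\begin{lemma}\label{lem-slide}
For $S\in\U$ the following are equivalent.
\begin{enumerate}[(i)]
\item $S$ slides freely inside $K$.
\item $\bL-\bL_S$ is concave on $\R^n_{>0}$.
\item Whenever $u>0$ is a normal of $S$ at $x$, we have $S-x\subset K-\lambda(u)$.
\item $S$ is convex and $K=S+M$ for some convex $M\in\U$.
\end{enumerate}
If they hold, then $S$ is an intersection of translates of $K$.
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). Given $u>0$, choose $t$ with $\lambda(u)\in S+t\subset K$. Then $\bL-\bL_S\le\la t,\cdot\ra$, with equality at $u$. So $\bL-\bL_S$ is an infimum of linear functions.

(ii)$\Rightarrow$(iii). By concavity and homogeneity there is $t$ with $\bL-\bL_S\le\la t,\cdot\ra$ and equality at $u$. By~\eqref{eq-dual}, $S+t\subset K$. Since $\la u,x+t\ra=\bL(u)$, we have $x+t=\lambda(u)$.

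(iii)$\Rightarrow$(iv). For each $u>0$ choose $x(u)\in S$ with normal $u$, and let
\[
C=\bigcap_{u>0}\big(K-\lambda(u)+x(u)\big).
\]
Then $S\subset C$, and $x(u)$ is the only point of $C$ with normal $u$. Lemma~\ref{lem-fill} gives $S=C$, which also proves the last assertion. The set $M=\{t:S+t\subset K\}$ is a convex member of $\U$. The sum $S+M$ is closed, because both summands are closed and bounded below. It lies in $K$ and contains every $\lambda(u)$ with $u>0$, so it equals $K$ by Lemma~\ref{lem-fill}.

(iv)$\Rightarrow$(i). Write $y\in\partial K$ as $x+t$ with $x\in S$ and $t\in M$.
\end{proof}

\subsection{Pooling rules}

For a finite nonempty set $F\subset\R^n$, let $[F]\in\U$ be the intersection of all translates of $K$ that contain $F$.

\begin{lemma}\label{lem-hull}
A set $S\in\U$ is $\lambda$-mixable if and only if $[F]\subset S$ for all finite nonempty $F\subset S$. It is pairwise $\lambda$-mixable if and only if this holds for $|F|\le2$. In particular, a set that slides freely inside $K$ is $\lambda$-mixable.
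\end{lemma}

\begin{proof}
Let $F=\{x^1,\dots,x^N\}$. A rule $G$ that is feasible for $K$ is feasible for all translates of $K$, so $G(x^1,\dots,x^N)\in[F]$. Conversely, let $z\in[F]$. Define $G(x^1+t,\dots,x^N+t)=z+t$ for all $t$, and let $G$ return its first argument on all other tuples. This is a pooling rule, it is feasible for $K$, and $G(x^1,\dots,x^N)=z$. The last assertion follows from Lemma~\ref{lem-slide}.
\end{proof}

\begin{lemma}\label{lem-log}
A loss is $\eta$-mixable with respect to $\ell_{\log}$ if and only if it is $\eta$-mixable.
\end{lemma}

\begin{proof}
By scaling, assume $\eta=1$, and let $S$ be the superprediction set. The rules~\eqref{eq-vovk} are feasible for $\spr(\ell_{\log})=\{x:\sum_ie^{-x_i}\le1\}$. If they are feasible for $S$, then $E_1(S)$ is convex.

Conversely, suppose $E_1(S)$ is convex. Let $F\subset S$ be finite and let $z\notin S$. The convex hull of $E_1(F)$ is compact and disjoint from $E_1(z)+\R^n_{\ge0}$. So there is $c\ge0$ with $\max_{x\in F}\la c,E_1(x)\ra<\la c,E_1(z)\ra$. After perturbing and rescaling $c$, we may assume that $c>0$ and that the maximum is $1$. Then $\{x:\la c,E_1(x)\ra\le1\}$ is a translate of $\spr(\ell_{\log})$ that contains $F$ but not $z$. Hence $[F]\subset S$.
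\end{proof}

The next lemma explains what the definition means for the game. It is not needed later.

\begin{lemma}\label{lem-regret}
If $S$ is $\lambda$-mixable, then for any numbers of experts and rounds, the minimax regret with loss vectors in $S$ is at most that with loss vectors in $K$.
\end{lemma}

\begin{proof}
For $x\in(\R^n)^N$ write $x_i=(x^1_i,\dots,x^N_i)$. The minimax regret over $T$ rounds is $W^S_T(0)$, where $W^S_0(r)=\max_jr_j$ for $r\in\R^N$ and
\[
W^S_{m+1}(r)=\sup_{x\in S^N}\inf_{z\in S}\max_{i\in[n]}\big(z_i+W^S_m(r-x_i)\big).
\]
Here we have used that $W^S_m(r+c\one)=W^S_m(r)+c$. The functions $W^K_m$ are finite: a fixed $z$ gives an upper bound, and taking all $x^j=\lambda(\one)$ gives $W^K_{m+1}\ge W^K_m$. For fixed $m$ and $r$, the formula
\[
G(x)_i=W^K_{m+1}(r)-W^K_m(r-x_i)
\]
defines a pooling rule. For $x\in K^N$, the recursion gives $G(x)+\eps\one\in K$ for all $\eps>0$. So $G$ is feasible for $K$, and hence for $S$. Choosing $z=G(x)$ proves $W^S_m\le W^K_m$ by induction.
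\end{proof}

\subsection{Strictly proper losses}

\begin{thm}\label{thm-strict}
Let $\lambda$ be any base loss. Let $\ell$ be a loss whose Bayes risk is strictly concave on $\inte\Delta^n$, for example a strictly proper loss. Then $\ell$ is $\eta$-mixable with respect to $\lambda$ if and only if $\spr(\eta\ell)$ slides freely inside $\spr(\lambda)$.
\end{thm}

\begin{proof}
One direction is in Lemma~\ref{lem-hull}. For the other, suppose $S=\spr(\eta\ell)$ is $\lambda$-mixable, and let $p\in\inte\Delta^n$ be a normal of $S$ at $x$. There is no other normal $q\in\Delta^n$ at $x$, since $\bL_S$ would be affine on the segment from $p$ to $q$.

Take increasing finite sets $F_m\subset S$ that contain $x$ and have dense union. The point $x-m^{-1}\one$ is not in $S$, and hence not in $[F_m]$. So there is $t_m$ with $F_m+t_m\subset K$ and $x+t_m-m^{-1}\one\notin K$. Choose $\eps_m\in[0,1/m]$ such that $y_m=x+t_m-\eps_m\one\in\partial K$, and let $q_m\in\Delta^n$ be a normal of $K$ at $y_m$. For $z\in F_m$ we have
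\begin{equation}\label{eq-approx}
z-x+\eps_m\one+y_m\in K,
\end{equation}
and therefore $\la q_m,z-x\ra\ge-\eps_m$. It follows that every limit point of $(q_m)$ is a normal of $S$ at $x$, so $q_m\to p$. For large $m$ we then have $y_m=\lambda(q_m)$, which tends to $\lambda(p)$. Passing to the limit in~\eqref{eq-approx} gives condition (iii) of Lemma~\ref{lem-slide}.
\end{proof}

\begin{remark}
For smooth binary losses, condition (ii) of Lemma~\ref{lem-slide} says that the curvature of $\ell$ is at least $\eta$ times that of $\lambda$. Thus Definition~\ref{def-mix} extends the binary notion of mixability with respect to a base loss in~\cite[Section 2.4]{CPW23}.
\end{remark}

\section{Mixability for Arbitrary Losses}\label{sec-general}

We now drop all assumptions on $\ell$.

\begin{definition}\label{def-theta}
The \emph{sliding constant} $\theta_\lambda$ of a base loss is the largest $\theta\in[0,1]$ such that $\bL-\theta\bL_S$ is concave on $\R^n_{>0}$ for every $\lambda$-mixable $S\in\U$.
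\end{definition}

By Lemma~\ref{lem-slide}, a number $\theta\in(0,1]$ is at most $\theta_\lambda$ exactly when $\theta S$ slides freely inside $K$ for every $\lambda$-mixable $S$. The choice $S=K$ rules out factors $\theta>1$, unless $\bL$ is linear.

\subsection{The second fundamental form and its convex envelope}

For $J\subset[n]$, let $\R^J$ be the space of vectors that vanish outside $J$. For $u\ge0$, let $J(u)$ be its support and let $V_u=\R^{J(u)}$.

\begin{definition}\label{def-regular}
Let $P$ be either $\R^n_{>0}$ or $\R^n_{\ge0}\setminus\{0\}$. A base loss is \emph{regular on $P$} if
\begin{enumerate}[(i)]
\item every normal of $K$ lies in $P$, and
\item for each $u\in P$, the restriction of $\bL$ to $V_u$ is $C^2$ near $u$, and the negative of its Hessian, $A_u\colon V_u\to V_u$, has kernel $\R u$.
\end{enumerate}
\end{definition}

The first choice of $P$ describes the sets whose entire boundary is a positively curved $C^2$ hypersurface. For the second choice, (i) is automatic and (ii) is imposed on each face of the simplex separately. This covers the log, Brier and spherical losses.

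Write $A_u[\xi]=\la\xi,A_u\xi\ra$. For $u\in P$ and $v\in\R^n$ with $v\perp u$, define
\begin{align}
h(u,v)&=\max_{\xi\in V_u}\big(2\la v,\xi\ra-A_u[\xi]\big),\label{eq-h}\\
\hh(u,v)&=\inf\Big\{\sum_{j=1}^kh(u^j,v): k\ge1,\ u^j\in P\cap v^\perp,\ \sum_{j=1}^ku^j=u\Big\}.\label{eq-env}
\end{align}
The maximum in~\eqref{eq-h} is attained when $A_u\xi$ is the projection of $v$ onto $V_u$, and then $h(u,v)=A_u[\xi]=\la v,\xi\ra$. By adding a multiple of $u$, we can take $\xi\perp\one$. The function $h$ is homogeneous of degree one in $u$ and quadratic in $v$. It depends only on the coordinates of $v$ in $J(u)$, and it is positive unless they all vanish. For a unit vector $u>0$, the form $h(u,\cdot)$ is the scalar second fundamental form of $\partial K$ at $\lambda(u)$. By homogeneity, $\hh(\cdot,v)$ is the convex envelope of $h(\cdot,v)$ on $P\cap v^\perp$.

\subsection{Intersections of translates}

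\begin{lemma}\label{lem-lower}
Let $\lambda$ be regular on $P$. Suppose that $\theta>0$ satisfies $\theta h(u,v)\le\hh(u,v)$ for all $u>0$ and $v\perp u$. If $T$ is a nonempty intersection of translates of $K$, then $\theta T$ slides freely inside $K$.
\end{lemma}

\begin{proof}
We show that $\theta\bL_T-\bL$ is convex on $\R^n_{>0}$. Suppose first that $T=\bigcap_j(K+t^j)$ is a finite intersection. Fix $u>0$ and $\xi\in\R^n$, and let $x\in T$ have normal $u$. For finitely many convex sets with a common interior point, the normal cone of the intersection is the sum of the normal cones \cite[Corollary 23.8.1]{Roc70}. Thus, after discarding zero terms, $u=\sum_ju^j$, where $u^j\in P$ is a normal of $K+t^j$ at $x$.

Let $m$ be the minimum of $\sum_jA_{u^j}[\xi^j]$ over all $\xi^j\in V_{u^j}$ with $\sum_j\xi^j=\xi$. The constraint can be met because the supports of the $u^j$ cover $[n]$, and a nonnegative quadratic form attains its minimum on an affine subspace. At a minimizer there is a Lagrange multiplier $v\in\R^n$ whose projection onto $V_{u^j}$ is $A_{u^j}\xi^j$ for every $j$. Consequently $v\perp u^j$ for every $j$, and
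\[
m=\sum_jh(u^j,v)=\la v,\xi\ra .
\]
Using the hypothesis, and then testing~\eqref{eq-h} with $\xi/\theta$, we get
\[
m\ge\theta h(u,v)\ge2m-\theta^{-1}A_u[\xi].
\]
That is, $A_u[\xi]\ge\theta m$.

For small $|s|$ all the vectors $u^j+s\xi^j$ are nonnegative, so
\[
\bL_T(u+s\xi)\ge\sum_j\big(\bL(u^j+s\xi^j)+\la t^j,u^j+s\xi^j\ra\big),
\]
with equality at $s=0$. Hence the continuous function $f(s)=(\theta\bL_T-\bL)(u+s\xi)$ is touched from below at $0$ by a $C^2$ function with second derivative $A_u[\xi]-\theta m\ge0$ there. Since $u$ was arbitrary, the same holds at every point of the domain of $f$. If $f$ were not convex, then for some $\eps>0$ and $c\in\R$ the function $f(s)+\eps s^2+cs$ would have an interior local maximum. At that point the touching function would have second derivative at most $-2\eps$, a contradiction.

A general $T$ is the intersection of countably many of the given translates, by the Lindel\"of property. It is therefore the intersection of a decreasing sequence of finite intersections $T_k$. Compactness of sublevel sets gives $\bL_{T_k}(u)\to\bL_T(u)$ for $u>0$, and convexity passes to the limit.
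\end{proof}

\subsection{Cylinders and osculating parabolas}

To show that Lemma~\ref{lem-lower} is sharp, we need a set with a prescribed normal $u\in P$, even if $K$ has that normal only at infinity. For any base loss and any nonempty $J\subset[n]$, define the cylinder
\[
K^J=\overline{K+\R^{[n]\setminus J}}=\{y:\la w,y\ra\ge\bL(w)\text{ for all }w\in\R^J,\ w\ge0\}.
\]
The two descriptions agree by separation.

\begin{lemma}\label{lem-cyl}
If $J_1\cup\dots\cup J_k=[n]$, then for any vectors $t^j$ the set $\bigcap_j(K^{J_j}+t^j)$ is a $\lambda$-mixable member of $\U$.
\end{lemma}

\begin{proof}
The coordinates in $J$ are bounded below on $K^J$, so the intersection belongs to $\U$. Let $F\subset K^J$ be finite and let $\eps>0$. Then $F+\eps\one\subset K-m\sum_{i\notin J}e_i$ for large $m$, and so $[F]+\eps\one\subset K^J$. Hence $[F]\subset K^J$. This property is preserved by translations and intersections, and Lemma~\ref{lem-hull} applies.
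\end{proof}

Now let $\lambda$ be regular on $P$ and let $u\in P$. Let $d_u\in V_u$ be the gradient at $u$ of the restriction of $\bL$ to $V_u$, and put
\[
C_u=K^{J(u)}-d_u .
\]
Then $0\in C_u$, and $\la u,\cdot\ra\ge0$ on $C_u$. For $u>0$ we have $C_u=K-\lambda(u)$.

\begin{lemma}\label{lem-parabola}
Let $u\in P$, $v\perp u$, $b\in\R^n$, and $\alpha(s)=sv+\frac12s^2b$.
\begin{enumerate}[(i)]
\item If $\la u,b\ra<h(u,v)$, then $\alpha(s)\notin C_u$ for all small $s>0$.
\item If $\la u,b\ra>h(u,v)$, then $\alpha(s)\in C_u$ for all small $s>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the compact convex set $X=\{\xi\in V_u:\xi\perp\one,\ u+\xi\ge0\}$, consider the convex function
\[
D(\xi)=\la u+\xi,d_u\ra-\bL(u+\xi)=\tfrac12A_u[\xi]+o(|\xi|^2).
\]
By homogeneity, $\alpha(s)\in C_u$ if and only if
\[
g_s(\xi)=D(\xi)+s\la\xi,v\ra+\tfrac12s^2\la u+\xi,b\ra
\]
is nonnegative on $X$. If $\zeta\perp\one$ is a maximizer in~\eqref{eq-h}, then
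\[
g_s(-s\zeta)=\tfrac12s^2\big(\la u,b\ra-h(u,v)\big)+o(s^2),
\]
which proves (i).

For (ii), note that $A_u$ is positive definite on $V_u\cap\one^\perp$. We can therefore choose $c\in(0,1)$ and $\rho>0$ such that $\la u,b\ra-\rho|b|\ge h(u,v)/c$ and $D(\xi)\ge\frac c2A_u[\xi]$ for $|\xi|\le\rho$. Testing~\eqref{eq-h} with $-c\xi/s$ gives
\[
\tfrac c2A_u[\xi]+s\la\xi,v\ra\ge-\tfrac{s^2}{2c}h(u,v).
\]
So $g_s(\xi)\ge0$ for $|\xi|\le\rho$. On the rest of $X$, convexity bounds $D$ below by a positive constant, and $g_s\to D$ uniformly as $s\to0$.
\end{proof}

\subsection{The sharp sliding theorem}

\begin{thm}\label{thm-main}
Let $\lambda$ be a base loss that is regular on $P$. Then
\begin{equation}\label{eq-main}
\theta_\lambda=\inf\Big\{\frac{\hh(u,v)}{h(u,v)}: u>0,\ v\perp u,\ v\ne0\Big\}.
\end{equation}
Moreover, if $\ell$ is any loss for which $\spr(\eta\ell)$ is pairwise $\lambda$-mixable, then $\spr(\theta\eta\ell)$ slides freely inside $\spr(\lambda)$ for all $0<\theta\le\theta_\lambda$.
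\end{thm}

\begin{proof}
Let $\theta_*\in[0,1]$ be the infimum in~\eqref{eq-main}.

Suppose $0<\theta\le\theta_*$, and let $S\in\U$ be pairwise $\lambda$-mixable. Let $u>0$ be a normal of $S$ at $x$, and let $y\in S$. The set $T=[\{x,y\}]$ lies in $S$, so $u$ is also a normal of $T$ at $x$. Lemmas~\ref{lem-lower} and~\ref{lem-slide} give $\theta(y-x)\in K-\lambda(u)$. As $y$ was arbitrary, $\theta S$ satisfies condition (iii) of Lemma~\ref{lem-slide}, and so slides freely inside $K$. In particular, $\theta_\lambda\ge\theta_*$.

It remains to prove $\theta_\lambda\le\theta_*$, for which we may assume $\theta=\theta_\lambda>0$. Let $u>0$, and let $u=\sum_{j=1}^ku^j$ with $u^j\in P\cap v^\perp$. We must show that
\begin{equation}\label{eq-goal}
\theta h(u,v)\le\sum_jh(u^j,v).
\end{equation}

We first reduce to linearly independent $u^j$. A nontrivial relation $\sum_jc_ju^j=0$ has coefficients of both signs, and we may choose its overall sign so that $\sum_jc_jh(u^j,v)\ge0$. Replace each $u^j$ by $(1-c_j/\max_ic_i)u^j$. This preserves the sum, removes at least one term, and does not increase the right side of~\eqref{eq-goal}.

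Given $\delta>0$, independence lets us choose $b$ with $\la u^j,b\ra=h(u^j,v)+\delta$ for all $j$. The set $S=\bigcap_jC_{u^j}$ is $\lambda$-mixable by Lemma~\ref{lem-cyl}, and $u$ is a normal of $S$ at $0$. Hence $\theta S\subset K-\lambda(u)=C_u$. By Lemma~\ref{lem-parabola}(ii), $sv+\frac12s^2b\in S$ for small $s>0$. Lemma~\ref{lem-parabola}(i), applied to $\theta v$ and $\theta b$, now yields
\[
\theta^2h(u,v)\le\theta\la u,b\ra=\theta\Big(\sum_jh(u^j,v)+k\delta\Big).
\]
Letting $\delta\to0$ proves~\eqref{eq-goal}.
\end{proof}

When $\theta_\lambda=1$, pairwise $\lambda$-mixability, $\lambda$-mixability and the four conditions of Lemma~\ref{lem-slide} are therefore all equivalent. This is the case for every regular base when $n=2$, because $v^\perp$ is then a line.

\begin{coro}\label{cor-log}
For every $n$, an arbitrary loss $\ell$ is $\eta$-mixable if and only if $\spr(\eta\ell)$ slides freely inside $\spr(\ell_{\log})$.
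\end{coro}

\begin{proof}
For the log loss,
\[
A_u[\xi]=\sum_{i\in J(u)}\frac{\xi_i^2}{u_i}-\frac{\la\one,\xi\ra^2}{\la\one,u\ra}.
\]
The maximum in~\eqref{eq-h} is attained at $\xi_i=u_iv_i$, so $h(u,v)=\sum_iu_iv_i^2$. This is linear in $u$, and hence $\hh=h$. Apply Theorem~\ref{thm-main} and Lemmas~\ref{lem-hull} and~\ref{lem-log}.
\end{proof}

\section{Geometric Comparison of Base Losses}\label{sec-bases}

\subsection{Bases for which the characterization is exact}

Let $-\infty\le x_0<\infty$, and let $\phi\colon(x_0,\infty)\to(0,\infty)$ be a $C^2$ function with $\phi''>0$. Assume that $\phi\to0$ at $\infty$, and that $\phi\to\infty$ and $\phi'\to-\infty$ at $x_0$. For weights $a\in\R^n_{>0}$, put
\[
K_{\phi,a}=\Big\{x\in(x_0,\infty)^n:\sum_ia_i\phi(x_i)\le1\Big\}.
\]
This is a convex member of $\U$, and all its normals are strictly positive.

\begin{thm}\label{thm-phi}
The set $K_{\phi,a}$ is the superprediction set of a base loss $\lambda$ that is regular on $\R^n_{>0}$. If $\ln\phi''$ is convex, then $\theta_\lambda=1$. Conversely, if $n\ge3$ and $\theta_\lambda=1$ for every $a\in\R^n_{>0}$, then $\ln\phi''$ is convex.
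\end{thm}

\begin{proof}
Define $\psi$ and $\chi$ on $(0,\infty)$ by $\psi(-\phi'(x))=\phi''(x)$ and $\chi(-\phi'(x))=\phi(x)$. Then $\chi$ is an increasing $C^1$ bijection of $(0,\infty)$, with $\chi'(\sigma)=\sigma/\psi(\sigma)$. For $u>0$, define $\mu=\mu(u)>0$ and $\lambda(u)$ by
\begin{equation}\label{eq-mu}
\sum_ia_i\chi\Big(\frac{u_i}{a_i\mu}\Big)=1,\qquad u_i=-\mu a_i\phi'(\lambda_i(u)).
\end{equation}
Both are $C^1$ functions of $u$, and $\lambda(u)$ is the unique point of $K_{\phi,a}$ with normal $u$. So $\lambda$ is a base loss, $\spr(\lambda)=K_{\phi,a}$ by Lemma~\ref{lem-fill}, and $A_u=-D\lambda(u)$.

Let $H$ be the diagonal matrix with entries $\mu a_i\phi''(\lambda_i(u))$. Differentiating the second equation in~\eqref{eq-mu} shows that $\xi-HA_u\xi\in\R u$ for all $\xi$. Hence $\ker A_u=\R u$. For $v\perp u$ and $\xi=Hv$, the vector $z=v-A_u\xi$ satisfies $z\perp u$ and $Hz\in\R u$. So $\la z,Hz\ra=0$, that is, $A_u\xi=v$. We obtain
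\begin{equation}\label{eq-hphi}
h(u,v)=\la v,Hv\ra=\sum_ia_iv_i^2\,\mu(u)\,\psi\Big(\frac{u_i}{a_i\mu(u)}\Big).
\end{equation}

The function $\ln\phi''$ is convex if and only if $\psi$ is. Indeed, either property makes both functions locally Lipschitz, and then $(\ln\phi'')'(x)=-\psi'(-\phi'(x))$ almost everywhere, where $-\phi'$ is a decreasing diffeomorphism.

Suppose $\psi$ is convex. Since $\phi''$ is integrable at infinity, $\psi(0+)=0$. So $\psi(\sigma)/\sigma$ is nondecreasing, and $\chi$ is concave. Let $u=u'+u''$ with $u',u''>0$, and put $\bar\mu=\mu(u')+\mu(u'')$. Concavity gives $\sum_ia_i\chi(u_i/(a_i\bar\mu))\ge1$, and hence $\mu(u)\ge\bar\mu$. The function $(\sigma,\mu)\mapsto\mu\psi(\sigma/\mu)$ is nonincreasing in $\mu$ and jointly subadditive. Replacing $\mu(u)$ by $\bar\mu$ in~\eqref{eq-hphi} and using subadditivity, we get
\[
h(u,v)\le h(u',v)+h(u'',v)\qquad\text{for }v\perp u',u''.
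\]
Thus $\hh=h$, and $\theta_\lambda=1$.

For the converse, take $a=(\eps,1,\dots,1)$. Fix $\sigma',\sigma''>0$ and linearly independent $w',w''\in\R^{n-1}_{>0}$. Choose $z\in\R^{n-1}$ with $\la w',z\ra=-\sigma'$ and $\la w'',z\ra=-\sigma''$. Then $v=(1,\eps z)$ is orthogonal to $u'=(\eps\sigma',w')$ and to $u''=(\eps\sigma'',w'')$. Let $\mu_0(w)$ solve $\sum_i\chi(w_i/\mu_0)=1$. If $u=(\eps\sigma,w)$ is one of $u'$, $u''$ and $u'+u''$, then~\eqref{eq-hphi} gives
\[
\eps^{-1}h(u,v)\longrightarrow\mu_0(w)\,\psi\big(\sigma/\mu_0(w)\big)\qquad\text{as }\eps\to0.
\]
By Theorem~\ref{thm-main}, $h(u'+u'',v)\le h(u',v)+h(u'',v)$. Divide by $\eps$ and let $\eps\to0$. Then let $w'$ and $w''$ tend to a common $w>0$ with $\mu_0(w)=1$. The result is
\[
2\psi\big(\tfrac12(\sigma'+\sigma'')\big)\le\psi(\sigma')+\psi(\sigma''),
\]
so the continuous function $\psi$ is convex.
\end{proof}

With $a=\one$, the function $\phi(x)=e^{-x}$ gives the log loss. The theorem also applies to all finite sums $\sum_kc_ke^{-\eta_kx}$ with $c_k,\eta_k>0$, and to $\phi(x)=x^{-r}$ with $r>0$. The latter gives the Bayes risk $(\sum_ip_i^\beta)^{1/\beta}$ with $\beta=r/(r+1)$, which belongs to the family of concave norm losses of~\cite{WC22}.

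\subsection{Bounded bases}

The next result needs no differentiability. It applies in particular to the Brier and spherical losses.

\begin{thm}\label{thm-bounded}
Let $n\ge3$. If $\lambda\colon\Delta^n\to\R^n$ is continuous and strictly proper on the closed simplex, then $\theta_\lambda=0$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem-cyl}, the set $S=K^{\{1,2\}}\cap\bigcap_{i\ge3}K^{\{i\}}$ is $\lambda$-mixable. It is a Cartesian product, with Bayes risk
\[
\bL_S(w)=\bL(w_1e_1+w_2e_2)+\sum_{i\ge3}w_i\bL(e_i).
\]
Suppose that $g=\bL-\theta\bL_S$ is concave on $\R^n_{>0}$ for some $\theta>0$. Taking limits in $g(w+\eps\one)$ shows that it is concave on $\R^n_{\ge0}$. For nonnegative $u\in\R^{\{1,2\}}$, inequality~\eqref{eq-grad} and the continuity of $\lambda$ at $e_3$ give
\[
\lim_{\eps\downarrow0}\frac{g(e_3+\eps u)-g(e_3)}{\eps}=\la\lambda(e_3),u\ra-\theta\bL(u).
\]
This limit is concave in $u$. Hence $\bL$ is convex on the edge from $e_1$ to $e_2$, which contradicts strict properness.
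\end{proof}

\subsection{Fundamentality}

Following the second half of \cite[Theorem 1.1]{CPW23}, we call a base loss \emph{fundamental}, with constant $\gamma>0$, if $\spr(\ell_{\log})$ slides freely inside $\spr(\gamma\lambda)$. We use the word only in this geometric sense. By Lemma~\ref{lem-slide}, it means that $\gamma\bL-\bL_{\log}$ is concave. By Theorem~\ref{thm-strict}, it also means that the log loss is $\gamma^{-1}$-mixable with respect to $\lambda$.

\begin{lemma}\label{lem-fund}
If a base loss $\lambda$ is $\eta$-mixable and is fundamental with constant $\gamma$, then $\theta_\lambda\ge\eta/\gamma$.
\end{lemma}

\begin{proof}
Let $S$ be $\lambda$-mixable. The rules~\eqref{eq-vovk} are feasible for $K$, and hence for $S$. By Corollary~\ref{cor-log}, $\bL_{\log}-\eta\bL_S$ is concave. Adding $\gamma\bL-\bL_{\log}$ shows that $\gamma\bL-\eta\bL_S$ is concave. Since $\bL$ is not linear, the case $S=K$ also shows that $\eta/\gamma\le1$.
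\end{proof}

There is a converse for separable Bayes risks. Let $f$ be continuous on $[0,1]$ and $C^2$ on $(0,1)$, with $f''>0$. Extend $\bL(p)=-\sum_if(p_i)$ homogeneously from $\Delta^n$, and let $\lambda_f=\nabla\bL$ on $\inte\Delta^n$. Its $i$th coordinate is at least $\bL(e_i)$. Thus $\lambda_f$ is a base loss. It is regular on $\R^n_{\ge0}\setminus\{0\}$, with
\[
A_p[\xi]=\sum_{i\in J(p)}f''(p_i)\xi_i^2\qquad\text{for }p\in\Delta^n,\ 0\neq\xi\in V_p\cap\one^\perp .
\]

\begin{thm}\label{thm-fund}
Let $n\ge3$ and $\lambda=\lambda_f$. Then
\begin{equation}\label{eq-sep}
\theta_\lambda\le\inf_{0<s\le1/2}\frac{2sf''(s)}{f''(1/2)} .
\end{equation}
If $\theta_\lambda>0$, then $\lambda$ is fundamental. Consequently, if $\lambda$ is mixable, then $\theta_\lambda>0$ if and only if $\lambda$ is fundamental.
\end{thm}

\begin{proof}
Let $0<s<1/2$ and $v=e_1-e_2$, and choose $p\in\inte\Delta^n$ with $p_1=p_2=s$. Write $p=u'+u''$ with $u'=s(e_1+e_2)$. From~\eqref{eq-h} and homogeneity,
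\[
h(p,v)=\frac2{f''(s)},\qquad h(u',v)=\frac{4s}{f''(1/2)},\qquad h(u'',v)=0.
\]
Theorem~\ref{thm-main} now gives~\eqref{eq-sep}.

If $\theta_\lambda>0$, it follows that $f''(s)\ge c/s$ on $(0,1/2]$ for some $c>0$. For $p\in\inte\Delta^n$, $\xi\perp\one$ and any $k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq-cs}
\frac{\xi_k^2}{1-p_k}\le\sum_{i\ne k}\frac{\xi_i^2}{p_i}.
\end{equation}
At most one $p_k$ exceeds $1/2$, and for that index $\xi_k^2/p_k\le\xi_k^2/(1-p_k)$. Therefore $A_p[\xi]\ge\frac c2\sum_i\xi_i^2/p_i$, so $\frac2c\bL-\bL_{\log}$ is concave. The last assertion follows from Lemma~\ref{lem-fund}.
\end{proof}

\begin{coro}\label{cor-ova}
Let $n\ge3$, $c\ge0$, and $f(s)=s\ln s+c(1-s)\ln(1-s)$. Then the sliding constant of $\lambda_f$ is $1/(1+c)$. In particular, the one-versus-all log loss
\[
\lambda_i(p)=-\ln p_i-\sum_{j\ne i}\ln(1-p_j),
\]
which is the case $c=1$, has sliding constant $1/2$.
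\end{coro}

\begin{proof}
Here $f''(s)=1/s+c/(1-s)$. Letting $s\to0$ in~\eqref{eq-sep} gives the upper bound. The loss is fundamental with $\gamma=1$. To bound its mixability constant, add $\xi_k^2/p_k$ to both sides of~\eqref{eq-cs}, multiply by $p_k$, and sum over $k$. This gives
\[
\sum_k\frac{\xi_k^2}{1-p_k}\le\sum_k\frac{\xi_k^2}{p_k},
\]
which is the known concavity of the Bethe entropy~\cite{Von13}. So $\bL_{\log}-\bL/(1+c)$ is concave, and $\lambda_f$ is $(1+c)^{-1}$-mixable by Corollary~\ref{cor-log}. Lemma~\ref{lem-fund} gives the lower bound.
\end{proof}

\subsection{Exponential projections}

The map $E_1$ turns every translate of $\spr(\ell_{\log})$ into a half-space, and so reduces mixability to ordinary convexity. The next result shows that this reduction is special to the log loss.

\begin{thm}\label{thm-rigid}
Let $n\ge3$, and let $\lambda$ be regular on $P=\R^n_{\ge0}\setminus\{0\}$. The following are equivalent.
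\begin{enumerate}[(i)]
\item There is a $C^2$ diffeomorphism $E$ from $\R^n$ onto an open subset of $\R^n$ under which each translate of $K$ is the preimage of a closed half-space.
\item For every $v$, the function $h(\cdot,v)$ is additive on $P\cap v^\perp$.
\item $K$ is a translate of $\{x:\sum_ie^{-a_ix_i}\le1\}$ for some $a\in\R^n_{>0}$.
\end{enumerate}
\end{thm}

\begin{proof}
(iii)$\Rightarrow$(i). Take $E(x)=(e^{-a_ix_i})_i$.

(i)$\Rightarrow$(ii). Let $u\in P$. The set $C_u$ is the closure of the union of an increasing sequence of translates of $K$. Write these as $\{f_m\circ E\ge0\}$, where $f_m$ is affine and its vector of $n+1$ coefficients has norm one. A subsequence converges to an affine function $f\ne0$. Then $g=f\circ E$ is nonnegative on $C_u$ and nonpositive outside it. Since $0\in\partial C_u$, we have $g(0)=0$. So $f$ is not constant, and $\nabla g(0)\ne0$. As $g\le0$ wherever $\la u,\cdot\ra<0$, it follows that $\nabla g(0)=cu$ for some $c>0$.

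Put $\Gamma(v)=-DE(0)^{-1}D^2E(0)(v,v)$. For $v\perp u$, the chain rule gives
\[
g\big(sv+\tfrac12s^2b\big)=\tfrac12cs^2\la u,b-\Gamma(v)\ra+o(s^2).
\]
Comparing with Lemma~\ref{lem-parabola}, we get $h(u,v)=\la u,\Gamma(v)\ra$, which is additive in $u$.

(ii)$\Rightarrow$(iii). For $i\ne j$ and $s,t>0$, put
\[
q_{ij}(s,t)=h(se_i+te_j,\ e_i/s-e_j/t).
\]
This function is positive and homogeneous of degree $-1$. For $u\in P$, regard $h(u,v)$ as a quadratic form in $m=(u_iv_i)_i\in V_u\cap\one^\perp$. By additivity, its value at $m=e_i-e_j$ is $q_{ij}(u_i,u_j)$. These values determine the form by polarization, so
\begin{equation}\label{eq-edges}
h(u,v)=-\sum_{i<j,\ i,j\in J(u)}q_{ij}(u_i,u_j)\,m_im_j .
\end{equation}
Apply this to $u=(se_1+e_3)+(te_2+e_3)$ and $v=e_1/s+e_2/t-e_3$. Additivity gives
\begin{equation}\label{eq-fe}
2q_{13}(s,2)+2q_{23}(t,2)-q_{12}(s,t)=q_{13}(s,1)+q_{23}(t,1).
\end{equation}

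In particular, $q_{12}(s,t)=f_1(s)+f_2(t)$ for some functions $f_1$ and $f_2$. By homogeneity, $f_1(cs)-f_1(s)/c$ does not depend on $s$, so
\[
f_1(cs)=f_1(s)/c+f_1(c)-f_1(1)/c .
\]
Equating this with the same formula with $c$ and $s$ exchanged, and setting $c=2$, we find that $f_1$ is affine in $1/s$. Likewise $f_2$ is affine in $1/t$, and homogeneity forces the constant terms to cancel. The same argument applies to any three indices. Hence $q_{ij}(s,t)=a_{ij}/s+a_{ji}/t$ for some constants $a_{ij}$.

Comparing the coefficients of $1/s$ in~\eqref{eq-fe} gives $a_{12}=a_{13}$. Permuting the indices, we see that $a_{ij}=a_i$ is independent of $j$. Now~\eqref{eq-edges} becomes
\[
h(u,v)=\sum_ia_iu_iv_i^2 .
\]
Positivity of the $q_{ij}$ gives $a\ge0$. Suppose, say, that $a_1=0$. Then $a_2>0$, and~\eqref{eq-h} on the edge gives
\[
-\frac{d^2}{ds^2}\bL(se_1+e_2)=\frac1{s^2q_{12}(s,1)}=\frac1{a_2s^2}.
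\]
So $\bL(se_1+e_2)\to-\infty$ as $s\to0$, which is impossible because $K$ is bounded below. Hence $a>0$.

The set in (iii) has Bayes risk $\bL_{\log}((u_i/a_i)_i)$, and therefore has the same function $h$. For $u>0$, the form $h(u,\cdot)$ determines $A_u$. The two homogeneous Bayes risks thus differ by a linear function on $\R^n_{>0}$, and~\eqref{eq-dual} gives (iii).
\end{proof}

\section{Conclusions}

\begin{itemize}
\item For strictly proper losses, the equivalence of mixability and sliding freely requires neither smoothness nor the log loss. It holds for every continuous proper base.
\item For losses with corners, the base matters. For a regular base, the optimal scaling factor is given by~\eqref{eq-main}, and for $n\ge3$ it takes every value in $[0,1]$.
\item The log loss is one of many bases for which the equivalence is exact. It is distinguished by the linearity of its second fundamental form in the normal, which is what makes the exponential projection possible.
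\item Formula~\eqref{eq-main} assumes nothing about $\ell$, but it does assume a regular base and finitely many outcomes. We leave open the corresponding formula for bases whose Bayes risk is not $C^2$ or has a degenerate Hessian.
\end{itemize}

\end{document}
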